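# Sharp dimension limits for trimmed means in the two-sample test of normal mean vectors

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62H15, 60F05, 62G35

*Keywords:* Cell-wise contamination; Gaussian approximation; Gumbel limit; Trimmed mean; Two-sample mean test

**Abstract.** Coordinatewise trimmed means give a robust way to compare two mean vectors of large dimension $p$. For normal samples of size $n$, Wang, Lin and Tang (2019) derived their joint normal approximation when $\ln^7(pn)=o(n)$. This paper finds the sharp range. Suppose that the data are normal, the eigenvalues of their correlation matrix stay away from $0$, and the largest trimming level $\bar\eta$ stays away from $1/2$. Then the approximation error over rectangles is at most a constant times
$$\frac{\ln(ep)}{n}+\frac{\bar\eta\,\ln^2(ep)}{n\ln^2(e/\bar\eta)}.$$
For independent coordinates with a common level and $\ln p=o(n)$, the approximation holds only if this bound tends to zero. If the covariance eigenvalues are bounded above and below, the oracle two-sample statistic has its Gumbel null limit throughout the same range. The rate $\ln^2(ep)/n$ persists under symmetric additive contamination with no moment assumption, provided that the trimming quantiles stay bounded.

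## 1. Introduction

Genomic and financial data often have far more variables than subjects, and some cells of each variable may be outlying. Trimming each variable separately is a simple protection. It also makes the estimator non-normal even for normal data, and a maximum over many variables magnifies this departure. We ask how large the dimension can be before normal critical values fail.

Consider independent samples $\mathbf X_1,\ldots,\mathbf X_{n_1}\sim\mathcal N_p(\boldsymbol\mu_1,\boldsymbol\Sigma)$ and $\mathbf Y_1,\ldots,\mathbf Y_{n_2}\sim\mathcal N_p(\boldsymbol\mu_2,\boldsymbol\Sigma)$, and the hypotheses
$$\mathcal H_0:\boldsymbol\mu_1=\boldsymbol\mu_2\quad\text{vs.}\quad\mathcal H_1:\boldsymbol\mu_1\ne\boldsymbol\mu_2.\tag{1}$$
Against sparse alternatives, Cai et al. [1] multiply the difference of sample means by the precision matrix and take the largest standardized coordinate. Wang, Lin and Tang [17] use trimmed means instead. Their Theorem 1 gives joint asymptotic normality under bounded eigenvalues, convergent trimming levels and $\ln^7(pn)=o(n)$. Their Gumbel limit also requires the levels to vanish very fast; see Remark 2. They point out the gap between their growth condition and the condition $\ln p=o(n)$ for the untrimmed test.

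Much has since been learned about sums. For bounded summands and arbitrary correlations, the optimal error over rectangles is of order $\ln^{3/2}(ep)/\sqrt n$ [5,10], which allows $\ln p=o(n^{1/3})$. Das and Lahiri [7] reach $\ln p=o(n^{1/2})$ for independent coordinates with vanishing odd moments. The result closest to ours is Theorem 4.2 of Chernozhukov, Chetverikov and Koike [6]. It gives the rate $\ln^2(ep)/n$ for sums of bounded vectors with zero skewness to which Gaussian noise is added.

For trimmed and Winsorized means, Resende [14] and Kock and Preinerstorfer [12] allow heavy tails and adversarial contamination. With vanishing trimming and $m$ moments, they reach $\ln p=o\{n^{(m-2)/(5m-2)}\}$. Liu and Lopes [13] treat another robust mean under variance decay, and Fang and Koike [8] treat general nonlinear statistics. Tail approximations for a single trimmed mean are given in [9,11].

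Even the best results for sums do not settle the question. The usual linearization of trimmed means has a remainder bound of order $\ln(p)/\sqrt n$ in the maximum norm. Anti-concentration costs a further factor $\sqrt{\ln p}$, so this route stops at $\ln p=o(n^{1/3})$.

We avoid linearization and obtain the sharp range in the normal model of [17]. It is $\ln p=o(n^{1/2})$ for fixed trimming, and it widens to $\ln p=o(n)$ as the trimming decreases. The same range holds after multiplication by the precision matrix, which need not be sparse.

Section 2 states the normal approximation, and Section 3 applies it to the test. Section 4 treats contaminated data. Section 5 gives the lower bound, and Section 6 concludes. Proofs are in the Appendix.

## 2. Methodology

Fix $\eta_0\in(0,1/2)$. Throughout, $\boldsymbol\eta=(\eta_1,\ldots,\eta_p)^\top$ is a non-random vector of levels in $[0,\eta_0]$, which may depend on $n$, and $\bar\eta=\max_j\eta_j$. Put
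$$L=\ln(ep),\qquad \ell(x)=\ln(e/x),\qquad\kappa(x)=\frac{x}{\ell(x)^2},\qquad\Delta_n(y)=\frac{y+\kappa(\bar\eta)y^2}{n},$$
with $\kappa(0)=0$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_{L_1}$ is the largest absolute column sum. For random vectors, let
$$d(\mathbf W,\mathbf Z)=\sup_A|\Pr(\mathbf W\in A)-\Pr(\mathbf Z\in A)|,$$
where $A$ ranges over products of intervals.

### 2.1. Oracle procedure

**Definition 1.** For a sample of size $n$, the $j$th coordinate of $\bar{\mathbf X}_{\boldsymbol\eta}$ is the average of the $j$th variable after deleting its $\lfloor n\eta_j\rfloor$ smallest and $\lfloor n\eta_j\rfloor$ largest values. Let $\psi_z(x)=\max\{-z,\min(x,z)\}$, and let $z_j\in(0,\infty]$ be the $(1-\eta_j)$-quantile of $X_{1j}-\mu_j$. The matrix $\boldsymbol\Sigma_{\boldsymbol\eta}$ is the covariance matrix of the influence functions $\psi_{z_j}(X_{1j}-\mu_j)/(1-2\eta_j)$.

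In two-sample statements, $n=n_1n_2/(n_1+n_2)$. With $\boldsymbol\Omega_{\boldsymbol\eta}=\boldsymbol\Sigma_{\boldsymbol\eta}^{-1}=(w_{ij})$, the oracle statistic of [17] is
$$T_{\boldsymbol\Omega_{\boldsymbol\eta}}=n\max_j\,\{\boldsymbol\Omega_{\boldsymbol\eta}(\bar{\mathbf X}_{\boldsymbol\eta}-\bar{\mathbf Y}_{\boldsymbol\eta})\}_j^2/w_{jj}.\tag{2}$$
Our main result concerns one sample.

**Theorem 1.** *Let $\mathbf X_1,\ldots,\mathbf X_n$ be a random sample from $\mathcal N_p(\boldsymbol\mu,\boldsymbol\Sigma)$. Let $\mathbf W=\sqrt n(\bar{\mathbf X}_{\boldsymbol\eta}-\boldsymbol\mu)$ and $\mathbf Z\sim\mathcal N_p(0,\boldsymbol\Sigma_{\boldsymbol\eta})$.*

*(a) If the correlation matrix has smallest eigenvalue $\lambda>0$, then*
$$d(\mathbf W,\mathbf Z)\le C\Delta_n(L/\lambda),$$
*where $C$ depends only on $\eta_0$.*

*(b) Let $\mathbf M$ be a $p\times p$ matrix. If the eigenvalues of $\boldsymbol\Sigma$ and $\mathbf M\mathbf M^\top$ lie in $[K_0^{-1},K_0]$, then*
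$$d(\mathbf M\mathbf W,\mathbf M\mathbf Z)\le C\Delta_n(L)^{1/2},$$
*where $C$ depends only on $\eta_0$ and $K_0$. If all $n\eta_j$ are integers, the bound improves to $C\Delta_n(L)$.*

**Remark 1.** Part (a) needs neither convergent levels nor an upper bound on the eigenvalues. Part (b) places no bound on $\|\mathbf M\|_{L_1}$.

### 2.2. Data-driven procedure

For a symmetric estimator $\hat{\boldsymbol\Omega}$, let $T_{\hat{\boldsymbol\Omega}}$ be (2) with $\hat{\boldsymbol\Omega}$ in place of $\boldsymbol\Omega_{\boldsymbol\eta}$. We propose no new estimator. Theorem 3 gives an accuracy that suffices for the null limit.

## 3. Theoretical analysis

### 3.1. Asymptotic distribution of the oracle test statistic

We work with the normal samples of (1), let $n,p\to\infty$, and assume the following.

*Condition 1:* The eigenvalues of $\boldsymbol\Sigma$ lie in $[K_0^{-1},K_0]$ for a constant $K_0$.

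*Condition 2:* $\ln p=o(n)$ and $\kappa(\bar\eta)\ln^2p=o(n)$.

**Lemma 1.** *Under Condition 1, the eigenvalues of $\boldsymbol\Sigma_{\boldsymbol\eta}$ lie in $[K_0^{-1},K_0^3(1-2\eta_0)^{-2}]$.*

**Theorem 2.** *Under Conditions 1–2 and $\mathcal H_0$, for every $x\in\mathbb R$,*
$$\Pr(T_{\boldsymbol\Omega_{\boldsymbol\eta}}-2\ln p+\ln\ln p\le x)\to\exp(-\pi^{-1/2}e^{-x/2}).\tag{3}$$

**Remark 2.** For centered data, Condition 5 of [17] requires $\min_jz_j/\sqrt{\ln p}\to\infty$. Then $\bar\eta$ decays faster than every power of $p$. If $p\ge n^a$ for some $a>0$ and $n_1\asymp n_2$, eventually no observation is trimmed. Theorem 2 covers fixed levels such as 5% or 10%.

### 3.2. Asymptotic properties of the test

The whole power function is asymptotically that of the test in [1] for normal data with covariance $\boldsymbol\Sigma_{\boldsymbol\eta}$.

**Theorem 3.** *Assume Conditions 1–2 and let $\mathbf Z\sim\mathcal N_p(0,\boldsymbol\Sigma_{\boldsymbol\eta})$.*

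*(a) Uniformly in $x$ and $\boldsymbol\delta=\boldsymbol\mu_1-\boldsymbol\mu_2$,*
$$\Big|\Pr(T_{\boldsymbol\Omega_{\boldsymbol\eta}}\le x)-\Pr\big[\max_j\{\boldsymbol\Omega_{\boldsymbol\eta}(\mathbf Z+\sqrt n\,\boldsymbol\delta)\}_j^2/w_{jj}\le x\big]\Big|\le C\Delta_n(L)^{1/2}.$$

*(b) If $\mathcal H_0$ holds and $\|\hat{\boldsymbol\Omega}-\boldsymbol\Omega_{\boldsymbol\eta}\|_{L_1}=o_P(1/\ln p)$, then $T_{\hat{\boldsymbol\Omega}}$ satisfies (3).*

## 4. Cell-wise contamination case

For levels bounded away from zero, a normal component and symmetry can replace normality. In this section, $z_j$ and $\boldsymbol\Sigma_{\boldsymbol\eta}$ refer to the contaminated distribution.

**Theorem 4.** *Let $\mathbf X_i=\boldsymbol\mu+\mathbf U_i+\mathbf V_i$, $i\le n$, be a random sample. Suppose that $\mathbf U_i\sim\mathcal N_p(0,\boldsymbol\Sigma)$ with $\lambda_{\min}(\boldsymbol\Sigma)\ge K_0^{-1}$, and that $\mathbf V_i$ is independent of $\mathbf U_i$ and distributed as $-\mathbf V_i$. If $\max_jz_j\le K_0$, then, with $\mathbf W$ and $\mathbf Z$ defined as in Theorem 1,*
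$$d(\mathbf W,\mathbf Z)\le CL^2/n,$$
*where $C$ depends only on $\eta_0$ and $K_0$.*

**Remark 3.** The noise may have arbitrary dependence and no moments. The theorem also covers the replacement model $\boldsymbol\mu+(\mathbf I-\mathbf B)\mathbf U+\mathbf B\mathbf O$, with independent terms and $\mathbf B$ diagonal Bernoulli, when the outlier $\mathbf O$ is an $\mathcal N_p(0,\mathbf I/K_0)$ vector plus independent symmetric noise. Indeed, the $\mathcal N_p(0,\mathbf I/K_0)$ components of $\mathbf U$ and $\mathbf O$ combine into one that is independent of $\mathbf B$. The quantiles are bounded if the variances of $\mathbf U$ are bounded and variable $j$ is contaminated with probability at most $2\eta_j-c$ for a constant $c>0$. The contamination proportion therefore need not vanish.

## 5. Trimming level

The factor $\kappa(\bar\eta)$, including its logarithm, cannot be improved.

**Theorem 5.** *Let the data be normal with $\boldsymbol\Sigma=\mathbf I$, and let all levels equal $\eta\le\eta_0$.*

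*(a) There are $c,C>0$, depending only on $\eta_0$, such that for $n^2\le p\le e^n$,*
$$d(\mathbf W,\mathbf Z)\ge\min\Big\{\frac18,\ \frac{c\kappa(\eta)L^2-CL}{n}\Big\}.$$
*Consequently, when $\ln p=o(n)$, we have $d(\mathbf W,\mathbf Z)\to0$ if and only if $\kappa(\eta)\ln^2p=o(n)$.*

*(b) Suppose that $\mathcal H_0$ holds, $p\to\infty$ and $\ln p=o(n)$, but $\kappa(\eta)\ln^2(p)/n\not\to0$. Then there are $p'\le p$ with $p'\to\infty$ such that (3) fails for the test based on the first $p'$ variables.*

Theorems 1 and 5 give the following ranges, which are sharp within $\ln p=o(n)$.

| Trimming | Admissible dimension |
|---|---|
| Fixed $\eta>0$ | $\ln p=o(n^{1/2})$ |
| $\eta=n^{-a}$, $0<a<1$ | $\ln p=o\{n^{(1+a)/2}\ln n\}$ |
| $n\eta=O(\ln^2n)$ | $\ln p=o(n)$ |

In the setting of Theorem 5(a), with $\eta>0$ fixed and $n$ large, the error has exact order $\min(1,L^2/n)$.

## 6. Conclusion and discussion

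In the normal model, the gap noted in [17] closes for light trimming. For a fixed trimming proportion it cannot close, and the limit is $\ln p=o(n^{1/2})$.

The arguments need symmetry and a nonsingular normal component. They do not cover adversarial outliers, data-dependent levels or the median. Theorem 4 concerns the trimmed means themselves, not their precision transform. Estimating the precision matrix to the accuracy in Theorem 3(b) requires further structure and may restrict the dimension further.

## Appendix. Proof of main results

Let $N$ be standard normal, with density $\phi$, distribution function $\Phi$ and $\bar\Phi=1-\Phi$. Positive constants $c,C$ depend only on $\eta_0$ and on $K$ or $K_0$. We use the standard relations
$$\phi(y)\asymp(1+|y|)\Phi(y)\bar\Phi(y),\qquad(1+y_+)^2\asymp\ell\{\bar\Phi(y)\},$$
and $\mathrm E(N-y)_+\asymp\phi(y)/(1+y)^2$ for $y\ge0$. Given $N>y$, the overshoot $N-y$ is stochastically smaller than an exponential variable with rate $\phi(y)/\bar\Phi(y)$.

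For $0<\eta\le\eta_0$, write $z=\bar\Phi^{-1}(\eta)\asymp\ell(\eta)^{1/2}$ and $r_\eta(x)=\psi_z(x)/(1-2\eta)-x$. Put $r_0=0$.

### A.1. Lemmas

The first lemma is a case of Theorem 1 in [3].

**Lemma A.1.** *Let $\xi$ be a centered normal vector with unit variances, whose covariance matrix has eigenvalues at most $K$. For measurable $g_j\ge0$,*
$$\mathrm E\prod_j g_j(\xi_j)\le\prod_j\{\mathrm Eg_j(\xi_j)^K\}^{1/K}.$$

Applying this to $e^{\theta g_j}$ and letting $\theta\to0$ gives $\operatorname{var}\sum_j g_j(\xi_j)\le K\sum_j\operatorname{var}g_j(\xi_j)$ for Lipschitz $g_j$.

The next lemma is a weighted form of the derivative bounds used in [6,8]. Its weights resemble the soft-max weights in [4].

**Lemma A.2.** *Let $A$ be a rectangle with non-empty interior and $h(x)=\Pr\{\mathcal N_p(x,\lambda\mathbf I)\in A\}$. Put $\beta=C_1\sqrt{L/\lambda}$ for a large absolute constant $C_1$. There are positive probability vectors $\pi(x)$ on $\{1,\ldots,p\}$ such that*
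$$\Big|\ln\frac{\pi_a(x+y)}{\pi_a(x)}\Big|\le\beta|y_a|+\ln\sum_b\pi_b(x)e^{\beta|y_b|},\tag{A.1}$$
$$|\partial_{a_1\cdots a_m}h(x)|\le C\beta^m\Pi_{a_1\cdots a_m}(x),\qquad m=2,3,4.\tag{A.2}$$
*Here $\Pi(x)$ is the law of four indices obtained by choosing a partition of $\{1,2,3,4\}$ uniformly and giving each block an independent index from $\pi(x)$. Fewer subscripts denote its marginals.*

**Proof.** By scaling, take $\lambda=1$. Write $h(x)=\prod_a\varphi_a(x_a)$ and $g_a=-\ln\varphi_a$. The derivative $\varphi_a^{(m)}$ is the integral of the $m$th Hermite polynomial over an event of normal probability $\varphi_a$. It is also minus the integral over the complement. With $\delta=\min(\varphi_a,1-\varphi_a)$, Hölder's inequality gives
$$|\varphi_a^{(m)}|\le C\delta\ell(\delta)^{m/2}\le CL^{m/2}(\delta+1/p).$$
If $\varphi_a\ge1/2$, then $\delta\le g_a$, so $|g_a^{(m)}|\le CL^{m/2}(g_a+1/p)$. Otherwise $|g_a^{(m)}|\le C(1+g_a)^{m/2}$. In both cases, for $m\le4$,
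$$|g_a'|\le\beta(g_a+1/p),\qquad|g_a^{(m)}|\le C\beta^m(g_a+1/p)(1+g_a).$$
Set $S=1+\sum_ag_a$ and $\pi_a=(g_a+1/p)/S$. Since $\ln(g_a+1/p)$ is $\beta$-Lipschitz, Jensen's inequality gives (A.1). The chain rule for $h=e^{1-S}$ and the bound $S^8e^{-S}\le C$ give (A.2). □

**Lemma A.3.** *For $u\in\mathbb R$, put*
$$P=\bar\Phi(u),\qquad D=\int_\eta^P\frac{x-\eta}{x(1-x)}\,dx,\qquad Q=1+\ln\frac{P\vee\eta}{\eta}.$$

*(a) $(P-\eta)^2\le2(P\vee\eta)D$. Hence $P\le\max(2\eta,8D)$.*

*(b) $\operatorname{var}\{(N-u)_+-(N-z)_+\}\le CQD/\ell(\eta)$.*

*(c) $\int_z^u(y-z)\phi(y)\,dy\le CQ^2D/\ell(\eta)^{1/2}$.*

*(d) The logarithm of $\mathrm E\exp[\theta\{(N-u)_+-\mathrm E(N-u)_+\}]$ is at most $\theta^2/2$. It is at most $C\theta^2P/\ell(P)$ if $\theta^2\le c\ell(P)$.*

*(e) If $n\eta$ is an integer and $u$ is the $(n\eta)$th largest of $n-1$ independent standard normal variables, then $\mathrm EP=\eta$ and $\Pr(nD>y)\le2e^{-y}$.*

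**Proof.** Part (a) follows by bounding the denominator in $D$.

For (b) and (c), note that $D\asymp\int_z^u\{\eta-\bar\Phi(y)\}(1+|y|)\,dy$. Let $m$ be the minimum of $1+|y|$ between $z$ and $u$. Then $m^2\ge c\ell(P\vee\eta)\ge c\ell(\eta)/Q$. Since $\operatorname{cov}\{\mathbf 1(N>x),\mathbf 1(N>y)\}\le\Phi(x)\bar\Phi(x)$, the variance in (b) is at most
$$2\int_z^u\!\!\int_z^y\Phi(x)\bar\Phi(x)\,dx\,dy\le\frac Cm\int_z^u\{\eta-\bar\Phi(y)\}\,dy\le\frac{CD}{m^2}.$$

For (c), let $x=\bar\Phi(y)$ with $y$ between $z$ and $u$. Then $|y-z|\le C|\operatorname{logit}x-\operatorname{logit}\eta|/m$. The inequality $v|\ln(v/w)|\le|v-w|\{1+\ln_+(v/w)\}$, used for $(x,\eta)$ and $(1-x,1-\eta)$, gives
$$x(1-x)|\operatorname{logit}x-\operatorname{logit}\eta|\le CQ|x-\eta|.$$
Thus $|y-z|\phi(y)\le CQm^{-1}|x-\eta|(1+|y|)$, and we integrate.

The first bound in (d) is Gaussian concentration, and it implies the second when $u<0$. For $u\ge0$, bound the logarithm by $\theta^2\mathrm E\{(N-u)_+^2e^{|\theta|(N-u)_+}\}$ and use the overshoot bound.

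In (e), $P$ is distributed as $G_1/(G_1+G_2)$ for independent gamma variables with shapes $n\eta$ and $n-n\eta$. Chernoff's bound for $(1-x)G_1-xG_2$ bounds the tail of $P$ beyond $x$ by $e^{-nD}$, with $D$ evaluated at $P=x$. □

**Lemma A.4.** *Let $(N,N')$ be standard bivariate normal with correlation $\rho$, and let $\gamma(y)=\mathrm E\{r_\eta(N')\mathbf 1(N>y)\}/\phi(y)$. Then $|\gamma|\le C$ and $|\gamma'|\le C\rho^2/z$ everywhere, and $|\gamma(y)|\le C\rho^2/z^2$ for $|y|\le z$.*

**Proof.** By symmetry, take $\rho,y\ge0$. Differentiation in the correlation gives
$$\gamma(y)=\frac1{1-2\eta}\int_0^\rho[2\eta-\bar\Phi\{x_-(v)\}-\bar\Phi\{x_+(v)\}]\,dv,\qquad x_\pm(v)=\frac{z\pm vy}{\sqrt{1-v^2}}.$$
Hence $|\gamma|\le C$ and $|\gamma'(y)|\le C\int_0^\rho v(1-v^2)^{-1/2}\phi\{x_-(v)\}\,dv$.

Let $y\le z$. Then $x_\pm(v)\ge z\sqrt{(1-v)/2}$, and integration over $[0,1]$ gives $|\gamma'|\le C/z$ and $|\gamma|\le C/z^2$. This suffices for $\rho>1/2$. For $v\le1/2$, both integrands are at most $Cvz\phi(z/2)$ in absolute value; for the first, use the mean value theorem in $v$. This settles $\rho\le1/2$.

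Let $y>z$. The region $vy\le z/2$ contributes at most $C\rho^2\phi(z/2)$ to $|\gamma'|$. On the rest, $v\le2\rho^2y/z$ and
$$-x_-'(v)=\frac{y-vz}{(1-v^2)^{3/2}}\ge\frac{y}{2\sqrt{1-v^2}}.$$
Substituting $x_-$ for $v$ bounds this contribution by $C\rho^2/z$. □

**Lemma A.5.** *For normal data with unit variances, $\|\boldsymbol\Sigma_{\boldsymbol\eta}-\boldsymbol\Sigma_{\tilde{\boldsymbol\eta}}\|_\infty\le C\max_j|\eta_j-\tilde\eta_j|$. Also, for $0\le\tilde\eta<\eta\le\eta_0$,*
$$\mathrm E\{r_\eta(N)-r_{\tilde\eta}(N)\}^2\le C(\eta-\tilde\eta)/\ell(\eta).$$

**Proof.** In the notation of Lemma A.4, the derivative of $\mathrm E[\psi_y(N)\{N'+r_\eta(N')\}]$ with respect to $\bar\Phi(y)$ is $-2\{\rho+\gamma(y)\}$. It is bounded, which gives the first claim. The second follows from $\eta\ell(\eta)\le1$ and, with $\tilde z=\bar\Phi^{-1}(\tilde\eta)$,
$$\mathrm E\{(N-z)_+-(N-\tilde z)_+\}^2\le2\int_z^{\tilde z}\mathrm E(N-y)_+\,dy\le C(\eta-\tilde\eta)/\ell(\eta).\qquad\square$$

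The last lemma gives the lower bound. It computes relative entropy along an increasing map, as in [16].

**Lemma A.6.** *Let $W$ be $\sqrt n$ times the $\eta$-trimmed mean of $n$ independent standard normal variables, and let $\sigma^2=\mathrm E\psi_z(N)^2/(1-2\eta)^2$. For $\theta^2\le cn$,*
$$\ln\mathrm Ee^{\theta W}\ge\sigma^2\theta^2/2+c\kappa(\eta)\theta^4/n-C\theta^2/n.$$

**Proof.** If $n\eta<1$, then $W$ is standard normal and Lemma A.5 gives the claim. Otherwise that lemma lets us round $n\eta$ down to a positive integer.

Let $\tau(x)=\phi(x)^{-1}\int_x^\infty\psi_z\phi$. This function is even and satisfies $x\tau-\tau'=\psi_z$. With all functions evaluated at $N$, integration by parts gives
$$\mathrm E(\tau^2+\tau'^2)=\mathrm E\psi_z^2=2\int_0^z\tau\phi.$$
For $x\ge0$, direct calculation gives $\tau'(x)=-(x\wedge z)\,\mathrm E\{N-(x\vee z)\}_+/\phi(x)$. It follows that $|\tau'|\le C/z$ and $\mathrm E\tau'^2\le C\eta/z^2$. Moreover, $|\tau'|\ge c/z$ on $[z,z+1]$, a set of probability at least $c\eta$, while $|\tau'(x)|\le C|x|/z^2$ on $[-z,z]$. Hence $\operatorname{var}(\tau'^2)\ge c\eta/z^4$.

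Put $t=\theta/\{\sqrt n(1-2\eta)\}$, $\omega(x)=\int_0^x\tau'^2$ and $g=t\tau+t^2\omega/2$. The map $x\mapsto x+g(x)$ has derivative $1+y+y^2/2\ge1/2$, where $y=t\tau'$. We have
$$y+y^2/2-\ln(1+y+y^2/2)=y^2/2+y^3/6-y^4/8+y^5/20+O(y^6),$$
and $\tau'$ and $\omega$ are odd. The relative entropy of $N+g(N)$ with respect to $N$ is therefore
$$\mathcal K=\mathrm E\{g^2/2+g'-\ln(1+g')\}=\frac{t^2}2\mathrm E\psi_z^2-\frac{t^4}8\mathrm E(\omega'^2-\omega^2)+O(t^6\eta/z^6).$$
Expand $\omega$ in orthonormal Hermite polynomials, with coefficients $\omega_m$ for odd $m$. Then
$$\mathrm E(\omega'^2-\omega^2)=\sum_m(m-1)\omega_m^2\ge\tfrac23\operatorname{var}(\omega')\ge c\eta/z^4.$$
Thus $\mathcal K\le t^2\mathrm E\psi_z^2/2-c\kappa(\eta)t^4$ for $|t|\le c$.

The map preserves ranks, and its odd part contributes zero to the expected trimmed sum. With $u$ as in Lemma A.3(e), the mean of $\theta W$ for the transformed sample is
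$$2nt^2\,\mathrm E\int_0^u\tau\phi=nt^2\big[\mathrm E\psi_z^2+2\tau(z)\mathrm E(\eta-P)+O\{\mathrm E(Q^2D)\}\big]=nt^2\mathrm E\psi_z^2+O(t^2).$$
Here we used Lemma A.3 and $Q\le2+8nD$. By the entropy inequality, $\ln\mathrm Ee^{\theta W}$ is at least this mean minus $n\mathcal K$. □

### A.2. Proof of Theorem 1

Standardize so that $\boldsymbol\mu=0$ and $\boldsymbol\Sigma=(\sigma_{jl})$ has unit diagonal. Until Step 6, assume that all $n\eta_j$ are integers.

Let $\mathbf M=(m_{aj})$ have rows of Euclidean norm at most one. Suppose that the principal submatrix of $\boldsymbol\Sigma$ on the support of each row has eigenvalues at most $K$. With $\lambda=\lambda_{\min}(\mathbf M\boldsymbol\Sigma\mathbf M^\top)>0$, we prove
$$d(\mathbf M\mathbf W,\mathbf M\mathbf Z)\le C\Delta_n(L/\lambda).\tag{A.3}$$
We may assume $k=n\bar\eta\ge1$ and $\Delta_n(L/\lambda)\le c$. Take $\beta$ from Lemma A.2, and put
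$$s=\ell(\bar\eta)^{-1/2},\qquad\varepsilon=\beta s/\sqrt n,\qquad\Lambda=1+k\varepsilon^2.$$
Then $\beta/\sqrt n$, $\varepsilon$ and $k\varepsilon^4$ are small, $\Lambda\le2k$, and $\varepsilon^2\Lambda\le C\Delta_n(L/\lambda)$. Sums over $j$ below run over coordinates with $\eta_j>0$.

**Step 1: Removing the sample mean.** Let $G=\sqrt n\bar{\mathbf X}$ and $F=\mathbf M(\mathbf W-G)$. By translation equivariance, $F$ is a function of the residuals $\mathbf X_i-\bar{\mathbf X}$. It is therefore independent of $G$. By symmetry, $\mathrm EF=0$.

Let $\zeta_a^0=\sum_jm_{aj}r_{\eta_j}(X_{1j})$ and $\Gamma=\operatorname{cov}(\zeta^0)$. Since $\mathrm Er_\eta'(N)=0$, the vector $\zeta^0$ is uncorrelated with $\mathbf X_1$. Hence
$$\mathbf M\boldsymbol\Sigma_{\boldsymbol\eta}\mathbf M^\top=\mathbf M\boldsymbol\Sigma\mathbf M^\top+\Gamma.\tag{A.4}$$
The vector $\mathbf MG$ has an $\mathcal N_p(0,\lambda\mathbf I)$ component. So it suffices to bound $|\mathrm Eh(F)-\mathrm Eh(Z')|$ for $h$ as in Lemma A.2 and an independent $Z'\sim\mathcal N_p(0,\Gamma)$.

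Differentiate $\mathrm Eh(\sqrt vF+\sqrt{1-v}Z')$ in $v$ and integrate by parts in $Z'$. This reduces (A.3) to
$$\big|\mathrm E[F^\top\nabla f(F)-\operatorname{tr}\{\Gamma\nabla^2f(F)\}]\big|\le C\varepsilon^2\Lambda\tag{A.5}$$
for $f(x)=h(\sqrt vx+y)/v$, uniformly in $v\in(0,1]$ and $y$. This $f$ satisfies (A.1)–(A.2) with the weights $\pi(\sqrt vx+y)$, which we now call $\pi(x)$.

**Step 2: One observation and four random indices.** Fix $t\in[0,1]$. Independently for each $i$, let $\mathbf X_i'$ equal $\mathbf X_i$ with probability $t$ and be a fresh copy otherwise. Let $\mathrm E_1$ integrate over $(\mathbf X_1,\mathbf X_1')$ only, and let $\|\cdot\|$ be the corresponding $L^2$ norm.

Let $u_j^\pm$ be the $(n\eta_j)$th largest of $\pm X'_{2j},\ldots,\pm X'_{nj}$. Define
$$R_j=\frac{2\eta_jX_{1j}-(X_{1j}-u_j^+)_++(-X_{1j}-u_j^-)_+}{1-2\eta_j},\qquad\zeta_a'=\sum_jm_{aj}(R_j-\mathrm E_1R_j).$$
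Define $\zeta$ in the same way with cutoffs from $\mathbf X_2,\ldots,\mathbf X_n$. Bounds for $\zeta'$ apply to $\zeta$ on taking $t=1$. Let $I_j$ indicate that $X'_{1j}\notin[-u_j^-,u_j^+]$, that is, that this cell is trimmed in the primed sample.

With $F^\circ=\mathrm E_1F$, three identities hold, the last for any bounded $g$:
$$F=F^\circ+\zeta/\sqrt n,\tag{A.6}$$
$$\mathrm E\{F^\top\nabla f(F)\}=\sqrt n\int_0^1\mathrm E\{\zeta'^\top\nabla f(F)\}\,dt,\tag{A.7}$$
$$\mathrm E\{(I_j-2\eta_j)g(F)\}=0.\tag{A.8}$$

For (A.6), a trimmed sum equals the first observation clipped at the two cutoffs, plus a function of the other observations.

Identity (A.7) is a form of the resampling identity in [2]. In the Hoeffding decomposition, a component indexed by a set $S$ contributes $\mathbf 1(1\in S)t^{|S|-1}$ times its covariance to $\mathrm E\{\zeta'^\top\nabla f(F)\}/\sqrt n$. By symmetry, $n\mathbf 1(1\in S)$ may be replaced by $|S|$, and $\int_0^1|S|t^{|S|-1}dt=1$.

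Identity (A.8) holds because the pairs $(\mathbf X_i,\mathbf X_i')$ are exchangeable and exactly $2n\eta_j$ cells of column $j$ are trimmed.

Given all observations, draw $\mathbf a=(a_1,\ldots,a_4)$ from $\Pi(F^\circ)$. These indices are exchangeable. Together with the other observations, they are independent of $(\mathbf X_1,\mathbf X_1')$.

Write $V\lesssim\delta$ if $\mathrm E|V/\delta|^\nu\le C_\nu$ for every $\nu\ge1$, uniformly in $t$ and $f$. By Hölder's inequality, such bounds can be multiplied. Steps 4–5 establish the following, for non-random coefficients $\alpha_{abj}$:
$$\mathrm E_1\cosh(c\zeta'_{a_1}/s)-1\lesssim\bar\eta,\quad\text{and likewise for }\zeta^0,\tag{E1}$$
$$\|\zeta'_{a_1}-\zeta^0_{a_1}\|^2\lesssim s^2\Lambda/n,\tag{E2}$$
$$\mathrm E_1\{(\zeta'_{a_1}-\zeta^0_{a_1})\zeta^0_{a_2}\}-\sum_j\alpha_{a_1a_2j}(2\eta_j-\mathrm E_1I_j)\lesssim s^2\Lambda/n,\tag{E3}$$
$$\sum_j|\alpha_{a_1a_2j}|\,\|I_j-2\eta_j\|\lesssim s^2\sqrt{\bar\eta},\tag{E4}$$
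$$\sum_j|\alpha_{a_1a_2j}\,\mathrm E_1(I_j\zeta_{a_3})|\lesssim s^3\sqrt{\bar\eta\Lambda/n}.\tag{E5}$$

**Step 3: These bounds imply (A.5).** Put
$$\Xi=\frac{\beta}{\sqrt n}\Big(|\zeta'_{a_1}|+\sum_{r=1}^4|\zeta_{a_r}|\Big)+4\ln\sum_b\pi_b(F^\circ)e^{\beta|\zeta_b|/\sqrt n}.$$
By (A.1), on the segment from $F^\circ$ to $F$, the weight $\Pi_{\mathbf a}$ stays within a factor $e^{\pm\Xi}$ of $\Pi_{\mathbf a}(F^\circ)$.

View $\Xi$ as a sum of nine terms and let $J(x)=x^4e^{2x}$. This function is convex for $x\ge0$, and $J(9\ln v)$ is convex for $v\ge1$. Also, $J(9\varepsilon x)\le C\varepsilon^4\{\cosh(cx)-1\}$ for $x\ge0$. Jensen's inequality and (E1) alone therefore give
$$\mathrm E_1(\Xi^4e^{2\Xi})\lesssim\bar\eta\varepsilon^4.\tag{A.9}$$

Expand around $F^\circ$, using $\mathrm E_1\zeta=\mathrm E_1\zeta'=0$. By (A.2), the quantity $\mathrm E[\sqrt n\,\zeta'^\top\nabla f(F)-\operatorname{tr}\{\Gamma\nabla^2f(F)\}]$ equals
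$$\sum_{a,b}\mathrm E[\{\mathrm E_1(\zeta_a'\zeta_b)-\Gamma_{ab}\}\partial_{ab}f(F^\circ)]\tag{A.10}$$
up to an error of at most
$$C\beta^3n^{-1/2}\mathrm E|\mathrm E_1(\zeta'_{a_1}\zeta_{a_2}\zeta_{a_3})|+Cn\,\mathrm E(\Xi^4e^\Xi)+C\beta^2\mathrm E(|\Gamma_{a_1a_2}|\Xi^2e^\Xi).$$
By (E1), $\Gamma_{a_1a_2}\lesssim s^2\bar\eta$, so the last two terms are $O(k\varepsilon^4)$.

The third moments of $\zeta^0$ vanish by symmetry. Replace the three factors by those of $\zeta^0$ one at a time, and use Hölder's inequality with exponents $2,4,4$. Then (E1)–(E2) give $\mathrm E_1(\zeta'_{a_1}\zeta_{a_2}\zeta_{a_3})\lesssim s^3\sqrt{\bar\eta\Lambda/n}$. The first error term is thus $O(\varepsilon^3\sqrt{k\Lambda})$.

In (A.10), write
$$\zeta_a'\zeta_b-\zeta_a^0\zeta_b^0=(\zeta_a'-\zeta_a^0)(\zeta_b-\zeta_b^0)+(\zeta_a'-\zeta_a^0)\zeta_b^0+\zeta_a^0(\zeta_b-\zeta_b^0).$$
The first product contributes $O(\varepsilon^2\Lambda)$ by (E2). The third is the case $t=1$ of the second.

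Put $g_j=\sum_{a,b}\alpha_{abj}\partial_{ab}f$. By (E3) and (A.8), the second product contributes $O(\varepsilon^2\Lambda)$ plus
$$\sum_j\mathrm E\{(2\eta_j-I_j)g_j(F^\circ)\}=\sum_j\mathrm E[(I_j-2\eta_j)\{g_j(F)-g_j(F^\circ)\}].$$
Another Taylor expansion bounds the absolute value of this sum by
$$C\beta^3n^{-1/2}\,\mathrm E\sum_j|\alpha_{a_1a_2j}\mathrm E_1(I_j\zeta_{a_3})|+C\beta^2\,\mathrm E\sum_j|\alpha_{a_1a_2j}|\,\|I_j-2\eta_j\|\,\|\Xi^2e^\Xi\|.$$
By (E4), (E5) and (A.9), this is $O(\varepsilon^3\sqrt{k\Lambda}+k\varepsilon^4)$. Since $k\varepsilon^2\le\Lambda$, every contribution is $O(\varepsilon^2\Lambda)$. Integrating in $t$ proves (A.5).

**Step 4: The cutoffs at the random indices.** Put $P_j^\pm=\bar\Phi(u_j^\pm)$ and $P_j=\max(P_j^+,P_j^-,\eta_j)$. Let $D_j$ and $Q_j$ be the larger of the two values that Lemma A.3 assigns to $u_j^\pm$. Set $H_j=1+nD_j/\Lambda$. Lemma A.3 gives
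$$\mathrm Ee^{nD_j/2}\le C,\qquad P_j\le C\bar\eta H_j.$$
We claim that, for non-random $q_{\mathbf aj}\ge0$ with $\sum_jq_{\mathbf aj}\le1$ and every $\nu\ge1$,
$$\sum_jq_{\mathbf aj}(H_j^\nu+Q_j^\nu)\lesssim1.\tag{A.11}$$
By Jensen's inequality, it is enough to bound the expectation for every $\nu$. The idea is that a weakly data-dependent choice of index creates little bias; compare [15].

By Lemma A.3(a),(d) and Hölder's inequality, the conditional log moment generating function of $R_j-\mathrm E_1R_j$ is at most $C\theta^2(s^2\bar\eta+D_j)$ for $|\theta|\le c$. It is also at most $C\theta^2\{s^2P_j+\mathbf 1(P_j>\sqrt{\bar\eta})\}$ for $|\theta|\le c/s$, because $\ell(x)\ge\ell(\bar\eta)/2$ when $x\le\sqrt{\bar\eta}$. Lemma A.1 now gives
$$\ln\mathrm E_1e^{\theta\zeta_a'}\le C\theta^2\Big(s^2\bar\eta+\sum_jm_{aj}^2D_j\Big),\qquad|\theta|\le c,\tag{A.12}$$
and, for $c$ small enough,
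$$\ln\mathrm E_1e^{\pm c\zeta_a'/s}\le\sum_jm_{aj}^2\{P_j+\ell(\bar\eta)\mathbf 1(P_j>\sqrt{\bar\eta})\}.$$
Use convexity of the exponential and $\bar\eta^{-1}\mathbf 1(P_j>\sqrt{\bar\eta})\le\bar\eta(P_j/\bar\eta)^4$. This yields
$$\mathrm E_1\cosh(c\zeta_a'/s)-1\le C\bar\eta\sum_jm_{aj}^2H_j^4.\tag{A.13}$$
The same holds for $\zeta^0$ with $H_j=1$.

Next, let $d_i$ be the Doob martingale differences of $F_a$, and put $A_i=\mathrm E(e^{2\theta d_i}\mid\mathbf X_1,\ldots,\mathbf X_{i-1})$. The Cauchy–Schwarz, Hölder and Jensen inequalities, with symmetry in the observations, give
$$(\mathrm Ee^{\theta F_a})^2\le\mathrm E\prod_iA_i\le\max_i\mathrm EA_i^n\le\mathrm E\big(\mathrm E_1e^{2\theta\zeta_a/\sqrt n}\big)^n.$$
By (A.12), the right side is at most $C\exp(C\theta^2s^2\bar\eta)$ for $|\theta|\le c\sqrt n$. In particular, $\max_a\mathrm Ee^{16\beta|F_a^\circ|}\le e^{C\Lambda}$.

By (A.1) and Hölder's inequality, $\mathrm E\{\Pi_{\mathbf b}(F^\circ)/\Pi_{\mathbf b}(0)\}^2\le e^{C\Lambda}$ for each fixed four-tuple $\mathbf b$. Therefore
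$$\mathrm E\sum_jq_{\mathbf aj}e^{nD_j/4}=\sum_{\mathbf b,j}q_{\mathbf bj}\mathrm E\{\Pi_{\mathbf b}(F^\circ)e^{nD_j/4}\}\le e^{C\Lambda}.$$
Jensen's inequality for the power $1/\Lambda$ gives $\mathrm E\sum_jq_{\mathbf aj}e^{H_j/4}\le C$. This proves (A.11) for $H_j$. With (A.13), it proves (E1) and hence (A.9).

For $Q_j$, use $I_j\le I_j\mathbf 1(\Xi\le1)+\Xi^4$. On $\{\Xi\le1\}$ we have $\Pi_{\mathbf a}(F^\circ)\le e\,\Pi_{\mathbf a}(F)$. By (A.8), (A.9) and $\eta_j\ge1/n$,
$$\mathrm E\sum_jq_{\mathbf aj}\frac{I_j}{\eta_j}\le e\sum_{\mathbf b,j}q_{\mathbf bj}\frac{\mathrm E\{I_j\Pi_{\mathbf b}(F)\}}{\eta_j}+n\,\mathrm E\Xi^4\le2e+Ck\varepsilon^4.$$
Since $e^{Q_j-1}\le1+\mathrm E_1I_j/\eta_j$, this completes the proof of (A.11).

**Step 5: Proof of (E2)–(E5).** Lemmas A.1 and A.3(b) give $\|\zeta_a'-\zeta_a^0\|^2\le Cs^2\sum_jm_{aj}^2Q_jD_j$. So (E2) follows from (A.11).

Put
$$\gamma_{bj}(y)=\mathrm E\{\zeta_b^0\mathbf 1(X_{1j}>y)\}/\phi(y),\qquad\chi_{bj}=\sum_l|m_{bl}|\sigma_{jl}^2,\qquad B_j=1+\ln(\bar\eta/\eta_j).$$
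For every $j$, the sum of $\sigma_{jl}^2$ over the support of a row of $\mathbf M$ is at most $K$. Hence $\chi_{bj}\le K$ and, by Schur's test, $\sum_j|m_{aj}|\chi_{bj}\le K$.

The normal hazard rate is at least $c/s$ beyond $\bar z=\bar\Phi^{-1}(\bar\eta)$, so $z_j-\bar z\le CsB_j$. Lemma A.4 then gives
$$|\gamma_{bj}'|\le Cs\chi_{bj},\qquad|\gamma_{bj}(y)|\le Cs^2\chi_{bj}B_j\{1+(|y|-z_j)_+/s\}.\tag{A.14}$$
Define $\alpha_{abj}=m_{aj}\gamma_{bj}(z_j)/(1-2\eta_j)$. Since $\zeta^0$ is odd in $\mathbf X_1$,
$$\mathrm E_1\{(\zeta_a'-\zeta_a^0)\zeta_b^0\}=\sum_j\frac{m_{aj}}{1-2\eta_j}\sum_\pm\int_{z_j}^{u_j^\pm}\gamma_{bj}\phi.$$
Replacing $\gamma_{bj}$ by $\gamma_{bj}(z_j)$ produces the sum in (E3). By Lemma A.3(c), the error is at most $Cs^2\sum_j|m_{aj}|\chi_{bj}Q_j^2D_j$. Now (A.11) proves (E3).

Since $B_j\le Q_j\{1+\ln_+(\bar\eta/P_j)\}$, we have
$$B_j^3\sqrt{P_j}\le CQ_j^3\sqrt{\bar\eta H_j}.\tag{A.15}$$
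Also $\|I_j-2\eta_j\|\le C\sqrt{P_j}$. Thus (A.11), (A.14) and (A.15) prove (E4).

Finally,
$$\mathrm E_1(I_j\zeta_a)=\mathrm E_1\{I_j(\zeta_a-\zeta_a^0)\}+t\{(\gamma_{aj}\phi)(u_j^+)-(\gamma_{aj}\phi)(u_j^-)\}.$$
By (A.14), $|(\gamma_{aj}\phi)'(y)|\le CsB_j^2\{1+(|y|-z_j)_+/s\}^2\phi(y)$. By the overshoot bound, the squared factor in braces has bounded $\phi$-average over every interval with endpoint $z_j$. So $\gamma_{aj}\phi$ changes by at most $CsB_j^2|P_j^\pm-\eta_j|$ between $z_j$ and $u_j^\pm$. Lemma A.3(a) gives
$$|\mathrm E_1(I_j\zeta_a)|\le C\sqrt{P_j}\,\big(\|\zeta_a-\zeta_a^0\|+sB_j^2\sqrt{D_j}\big).$$
Together with (E2), (A.11), (A.14) and (A.15), this proves (E5), and hence (A.3).

**Step 6: Conclusion and rounding.** For (a), take $\mathbf M=\mathbf I$ and $K=1$. For (b), absorb the standard deviations into $\mathbf M$ and rescale it by a constant. Then $K=K_0^2$ is admissible and $\lambda\ge c$.

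For general levels, apply (A.3) with $\tilde\eta_j=\lfloor n\eta_j\rfloor/n$. This leaves $\mathbf W$ unchanged and does not increase $\Delta_n$. Let $\tilde\Gamma$ be the corresponding matrix in (A.4). Gaussian interpolation and (A.2) bound the distance between the two normal targets by $C\beta^2\|\Gamma-\tilde\Gamma\|_\infty$.

In case (a), this is at most $CL/(\lambda n)$ by Lemma A.5. In case (b), Lemmas A.1 and A.5 show that $\zeta_a^0$ has $L^2$ norm at most $Cs\sqrt{\bar\eta}$ and changes by at most $Cs/\sqrt n$ in $L^2$. The distance is then at most $CLs^2\sqrt{\bar\eta/n}\le C\Delta_n(L)^{1/2}$. □

### A.3. Proof of Lemma 1 and Theorems 2–3

Identity (A.4) holds for all levels and gives the lower bound in Lemma 1. The variance form of Lemma A.1, with $K=K_0^2$, gives the upper bound.

We may therefore apply Theorem 1(b) with $\mathbf M=\boldsymbol\Omega_{\boldsymbol\eta}$. Replace the two trimmed mean vectors by normal ones in turn, conditioning each time on the other. Rectangles are preserved by shifts and scalar multiplication, and $n_1,n_2\ge n$. This proves Theorem 3(a).

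By Theorem 1(a) of [1], the largest standardized square of a centered normal vector satisfies (3) if its covariance eigenvalues are bounded above and below and its correlations stay away from $\pm1$. Lemma 1 gives the eigenvalue bounds for $\boldsymbol\Omega_{\boldsymbol\eta}$. They imply the correlation bound through the $2\times2$ principal submatrices. Theorem 2 follows.

Under $\mathcal H_0$, let $\mathbf V=\sqrt n(\bar{\mathbf X}_{\boldsymbol\eta}-\bar{\mathbf Y}_{\boldsymbol\eta})$. Both $\|\mathbf V\|_\infty$ and $\|\boldsymbol\Omega_{\boldsymbol\eta}\mathbf V\|_\infty$ are $O_P(\sqrt L)$ by Theorem 1. The assumption in Theorem 3(b) gives $\|(\hat{\boldsymbol\Omega}-\boldsymbol\Omega_{\boldsymbol\eta})\mathbf V\|_\infty=o_P(L^{-1/2})$, and the diagonal entries have uniform relative error $o_P(1/L)$. Hence $T_{\hat{\boldsymbol\Omega}}-T_{\boldsymbol\Omega_{\boldsymbol\eta}}=o_P(1)$. □

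### A.4. Proof of Theorem 4

We may assume $L^2\le cn$ and $\boldsymbol\mu=0$. After moving part of $\mathbf U_i$ into $\mathbf V_i$ and rescaling, we have $\mathbf U_i\sim\mathcal N_p(0,\mathbf I)$ and $z_j\le K$.

The density $\varphi_j$ of $X_{1j}$ is even, bounded and Lipschitz, uniformly in $j$. Since $\Pr(|X_{1j}|\le K)\ge1-2\eta_0$, we have $\Pr(|V_{1j}|\le C)\ge c$. Hence $\varphi_j$ is uniformly bounded below on each fixed compact interval, and $\eta_j\ge c$.

It follows that rounding the levels changes the $z_j$ and the entries of $\boldsymbol\Sigma_{\boldsymbol\eta}$ by $O(1/n)$. Integration by parts in $\mathbf U_1$ gives
$$\boldsymbol\Sigma_{\boldsymbol\eta}=\mathbf I+\operatorname{cov}(\zeta^0),\qquad\zeta_j^0=\psi_{z_j}(X_{1j})/(1-2\eta_j)-U_{1j}.$$
As in Step 6, we may thus take all $n\eta_j$ to be integers, enlarging $K$ if necessary.

Let $G=\sqrt n\bar{\mathbf U}$. It is independent of $\mathbf W-G$, so $\Pr(\mathbf W\in A)=\mathrm Eh(\mathbf W-G)$ with $\lambda=1$. Let $\tilde{\mathbf W}$ be computed from the data clipped to $[-K-1,K+1]$. Hoeffding's inequality gives $\Pr(\tilde{\mathbf W}\ne\mathbf W)\le2pe^{-cn}\le C/n$. We may therefore replace $\mathbf W-G$ by $F=\tilde{\mathbf W}-G$ inside $h$.

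Use Steps 1–3 with $\mathbf M=\mathbf I$, treating $(\mathbf U_i,\mathbf V_i)$ as one observation. Here $s\asymp\bar\eta\asymp1$ and $\Lambda\asymp L$. Define $u_j^\pm$ and $I_j$ from the unclipped data, and let $\tilde u_j^\pm=\psi_{K+1}(u_j^\pm)$. Identities (A.6)–(A.8) hold with
$$R_j=\max\{-\tilde u_j^-,\min(X_{1j},\tilde u_j^+)\}/(1-2\eta_j)-U_{1j}.$$

Let $P_j^\pm=\int_{u_j^\pm}^\infty\varphi_j$ and $\delta=\max_{j,\pm}|P_j^\pm-\eta_j|$. The law of $P_j^\pm$ does not depend on $\varphi_j$. Lemma A.3(a),(e) and a union bound therefore give $\delta\lesssim\sqrt{L/n}$. Clipping changes a cutoff only when $\delta\ge c$, so
$$|\tilde u_j^\pm-z_j|\le C\delta,\qquad|\eta_j-P_j^\pm-\varphi_j(z_j)(\tilde u_j^\pm-z_j)|\le C\delta^2.$$

The function $\Psi_{bj}(y)=\mathrm E\{\zeta_b^0\mathbf 1(X_{1j}>y)\}$ is uniformly bounded and Lipschitz. To see this, condition on $\mathbf V_1$ and use $|\zeta_b^0|\le C+|U_{1b}|$. Put
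$$\alpha_{abj}=\mathbf 1(j=a)\Psi_{bj}(z_j)/\{(1-2\eta_j)\varphi_j(z_j)\}.$$
Bound (E1) holds because each variable is a standard normal plus a bounded term, and (E4) is immediate. The left side of (E2) is $O(\delta^2)$. The two identities of Step 5 hold with $\Psi_{bj}$ in place of $\gamma_{bj}\phi$. They bound the left side of (E3) by $C\delta^2$, and that of (E5) by $C(\delta+\|\zeta_{a_3}-\zeta^0_{a_3}\|)$.

Thus (E1)–(E5) hold. Step 3 gives the error $C\varepsilon^2\Lambda\le CL^2/n$. □

### A.5. Proof of Theorem 5

We use independent coordinates to turn an absolute error into a relative one. This device is described in [10, Section 1.4], where it is credited to Chernozhukov and Chetverikov.

Let $a(x)=\Pr(|W_1|>x)$ and $b(x)=\Pr(|Z_1|>x)$, and put
$$d^*=\max_{m\le p}\sup_x\big|\{1-a(x)\}^m-\{1-b(x)\}^m\big|\le d(\mathbf W,\mathbf Z).$$
Suppose $d^*\le1/8$, and define $x_0$ by $b(x_0)=1/p$. We claim that $a\le(1+16d^*)b$ on $[0,x_0]$.

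If $b\ge1/2$, take $m=1$. If $b<1/2$ and $a>b$, take $m=\lceil1/(2b)\rceil\le p$. Then $(1-b)^m\ge1/4$, so $1-e^{-m(a-b)}\le4d^*$. Hence $m(a-b)\le8d^*$, which proves the claim.

The variable $W_1$ is symmetric and is a $C$-Lipschitz function of standard normal variables. Take $\theta^2=c_1L$ with $c_1$ small. The claim, Hölder's inequality and Gaussian concentration give
$$\mathrm Ee^{\theta W_1}=\mathrm E\cosh(\theta W_1)\le(1+16d^*)e^{\sigma^2\theta^2/2}+e^{C\theta^2}(3/p)^{3/4}.$$
The last term is at most $Cp^{-1/2}\le C/n$. Comparison with Lemma A.6 yields $d^*\ge\{c\kappa(\eta)L^2-CL\}/n$, which is the bound in (a).

If $L=o(n)$ and $\kappa(\eta)L^2/n\ge c$ along a subsequence, then eventually $n^2\le p\le e^n$ along it, and $d^*$ stays away from zero. With Theorem 1(a), this gives the equivalence in (a).

For (b), replace $W_1$ by $\sqrt{n/n_1}\,W^{(1)}-\sqrt{n/n_2}\,W^{(2)}$, formed from the two samples. The squared weights sum to one, so this variable also satisfies Lemma A.6 and the Lipschitz bound. Hence $d^*\ge c$ along a subsequence. By Theorem 1(a), a maximizing $m$ tends to infinity along it. Take $p'=m$ on that subsequence and $p'=p$ elsewhere. The normal maximum over $p'$ coordinates satisfies (3) uniformly in $x$, by Pólya's theorem. The trimmed statistic therefore cannot satisfy (3). □
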